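# Non-degenerate route flows in single-origin traffic equilibria, with application to the sensitivity formula of Tobin and Friesz

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensitivity formula of Tobin and Friesz (1988) needs an equilibrium route flow that is a non-degenerate extreme point. Josefsson and Patriksson (2007) gave a four-link example in which none exists. For traffic models with one origin, fixed demands and positive separable link costs, we determine on which networks of used links this can happen.

After routine contractions, a non-degenerate extreme point exists for every positive link flow if and only if no junction can be deleted while leaving every other junction on some route. For rational flows the point can then be found in polynomial time. In particular, the requirement can fail for two bundles of parallel links in series, as in the known example, but never for three or more.

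On the remaining networks, failure requires the link flows at some junction to be in the ratios of small integers. Deciding whether the requirement holds is nevertheless strongly NP-complete, even on series–parallel networks with a single origin–destination pair.

## Introduction and contributions

Equilibrium link flows are usually unique, while equilibrium route flows form a polytope. To apply the Implicit Function Theorem, Tobin and Friesz (1988) select an extreme point of this polytope that uses as many routes as the rank of the route incidence matrix, and they propose to obtain it from a linear program. Following Josefsson and Patriksson (2007, Section 6.2), we call the existence of such a point *Condition 3*.

Bell and Iida (1997) noticed that the condition may fail. Josefsson and Patriksson (2007, Section 6.3.2) worked out an example: two pairs of parallel links in series, with unit flow on each link. The rank is three, but every route flow uses two or four routes. Their own analysis, like those of Qiu and Magnanti (1989), Patriksson (2004) and Yang and Bell (2007), does without the condition. These papers thus go around the obstacle, and to our knowledge its extent has not been determined. We ask: *on which networks can Condition 3 fail, and can one tell when it does?*

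Our main result, Theorem 8, answers the first question for single-origin networks by a criterion that is easily checked. The answer is not monotone in the network. Appending a third pair of links to the example removes every failure, and adding one more link can bring failures back. Proposition 3 shows that failure always has an arithmetic cause. Theorem 10 answers the second question: unless P = NP, no polynomial-time method, whether or not it is based on linear programming, finds the required point whenever it exists.

The closest earlier results come from outside transportation science. For a single junction, Condition 3 asks for a bipartite tree with prescribed weighted degrees. This problem was solved by Boccara (1982) and Zannier (1995); see also Pakovich and Zvonkin (2014). Corollary 5 is their criterion, and the exchange in Section 2 extends to networks the operation, described by Pakovich and Zvonkin, of joining two trees along edges of unequal weight. Kravtsov (2007) constructed vertices with $3n-2$ positive entries for the three-index axial assignment polytope. In our terms, this is the case of three equal bundles with uniform flows.

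Two known hardness results concern the opposite extreme: detecting a *degenerate* vertex (Chandrasekaran, Kabadi, and Murty, 1982), and decomposing a flow into *few* routes (Vatinlen et al., 2008). Like the latter authors, we reduce from 3-Partition.

## 1 The traffic model

The parameter of the sensitivity analysis is held at its current value throughout.

**Assumption 1** (properties of the network model).

(a) All origin–destination (OD) pairs have the same origin $p$, and their demands are fixed and positive.

(b) The link costs are separable, continuous, positive and strictly increasing. □

The equilibrium link flow is then unique. The equilibrium route flows are the non-negative route flows that reproduce it and meet the demands.

As in Condition 3, we delete the links without flow. The least travel cost from $p$ increases strictly along each remaining link, so what remains is acyclic. We add a sink $q$, and a link from each destination to $q$ that carries its demand. The incidence vectors of the routes from $p$ to $q$ are now the rows of the matrix $[\Lambda_+^{\mathrm T}\mid\Gamma_+]$ of Condition 3, in which $\Lambda_+$ and $\Gamma_+$ are the link–route and route–OD incidence matrices of the used network.

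By a *network* we therefore mean an acyclic directed multigraph in which every node and link lies on a route from $p$ to $q$. Its link set is $\mathcal L$, and $\mathcal J$ is the set of its interior nodes, that is, those other than $p$ and $q$. We identify a route with its incidence vector. The routes span the space of vectors that conserve flow at the interior nodes, whose dimension is

$$\kappa=|\mathcal L|-|\mathcal J|. \tag{1}$$

Given a positive flow $v$, let

$$H(v):=\Big\{h\ge 0 \;\Big|\; \sum_r h_r\, r=v\Big\}.$$

A point of $H(v)$ is extreme if and only if the routes it uses are linearly independent. An extreme point is *non-degenerate* if it uses $\kappa$ routes, and we call $v$ *regular* if $H(v)$ has such a point. Condition 3 says precisely that the equilibrium flow is regular.

Every positive flow $v$ is an equilibrium for some affine costs. Number the nodes in topological order, and give link $l=(i,j)$ the cost

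$$t_l(s):=(1+\|v\|_\infty)(j-i)+s-v_l. \tag{2}$$

These costs satisfy Assumption 1, and at $v$ all routes cost the same.

If an interior node has only one entering link, or only one leaving link, we contract that link. The routes are unchanged, and the flow on the contracted link is a sum of other link flows, so regularity is unaffected. (This reduction is standard in flow decomposition; cf. Kloster et al., 2018.) Repeating it in any order gives a *reduced* network, in which every interior node has at least two entering and two leaving links. We call these nodes *junctions*. Networks are reduced unless otherwise stated.

We write $y\preceq w$ if every route through junction $y$ passes through junction $w$. This relation is transitive. A junction $w$ is *removable* if no other junction $y$ satisfies $y\preceq w$. Equivalently, every other junction still lies on a route when $w$ is deleted.

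Finally, the *gcd* of finitely many positive reals is the largest $g>0$ of which they are all integer multiples. It is zero if there is no such $g$.

## 2 The basis for our analysis

### 2.1 Exchanges

Let $h$ be an extreme point of $H(v)$, and let $W$ be the span of its used routes. Suppose that two used routes $r$ and $s$ pass through an interior node $w$. Interchanging their parts after $w$ gives routes $r'$ and $s'$ with $r'+s'=r+s$.

If $h_r>h_s$ and $r'\notin W$, an *exchange* moves the amount $h_s$ from each of $r,s$ to each of $r',s'$. We call $h$ *terminal* if no exchange is possible.

Let $V_w$ be the total flow through $w$, and $\kappa_w$ the rank of the set of all routes through $w$. Let $g_w(h)$ be the gcd of the flows on the used routes through $w$.

**Lemma 2** (exchanges). *The following hold in any network, reduced or not.*

(a) *An exchange gives an extreme point with one more used route. It does not decrease the number of used routes on any link, and it does not increase any $g_w$.*

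(b) *If $h$ is terminal and degenerate, there is an interior node $w$ such that the used routes through $w$ all carry the same flow and number fewer than $\kappa_w$.*

*Proof.* (a) Route $s$ disappears, while $r'$ and $s'$ appear. Since $s=r'+s'-r$, the new routes span $W+\mathbb R r'$. They number $\dim W+1$, so they are independent.

A link or node of $s$ lies on $r'$ or $s'$, which carry $h_s$. A link or node of $r$ lies on $r$, which now carries $h_r-h_s$, and also on $r'$ or $s'$. Hence no link has fewer used routes than before, and at every node the old route flows are integer combinations of the new ones.

(b) Call two used routes through $w$ *equivalent at $w$* if their initial parts, from $p$ to $w$, differ by an element of $W$. This is the same as $r'\in W$.

Suppose that every interior node has just one equivalence class. Let $\psi(w)\in\mathbb R^{\mathcal L}/W$ be the common class of these initial parts, and put $\psi(p)=\psi(q)=0$. Every link $l=(i,j)$ lies on a used route, so the unit vector $e_l$ has class $\psi(j)-\psi(i)$. Summing along an arbitrary route shows that it lies in $W$. This contradicts degeneracy.

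Hence some $w$ has at least two classes. Since $h$ is terminal, routes in different classes carry equal flows, and so all used routes through $w$ do. They are independent, and some interchanged route through $w$ lies outside their span. They therefore number fewer than $\kappa_w$. □

Let $\gamma_w$ be the gcd of the flows on the links at $w$.

**Proposition 3** (an arithmetic test). *Suppose that an extreme point $h$ satisfies $\kappa_w g_w(h)\le V_w$ at every junction. Then fewer than $\kappa$ exchanges turn it into a non-degenerate one. In particular, $v$ is regular if*

$$\kappa_w\gamma_w\le V_w,\qquad w\in\mathcal J. \tag{3}$$

*Proof.* Perform exchanges until a terminal point is reached. If it is degenerate, Lemma 2 gives a junction $w$ whose used routes carry a common flow $g$, with $0<g\le g_w(h)$ and $V_w<\kappa_w g$. This contradicts the hypothesis. For the last statement, link flows are sums of route flows, so $g_w(h)\le\gamma_w$ for every extreme point $h$. □

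Thus, if $v$ is not regular, the link flows at some junction are proportional to positive integers whose total on either side is less than $\kappa$. The flows at a junction have at least three degrees of freedom, and only finitely many ratios are allowed. The irregular flows therefore lie in finitely many subspaces of codimension at least two.

### 2.2 Elimination of junctions

Let $U$ be a set of junctions, and $\mathcal L(U)$ the set of links incident to $U$. A *$U$-path* is a directed path through $U$ whose ends lie outside $U$ and whose other nodes lie in $U$. By (1), applied with all outside tails identified and all outside heads identified, the $U$-paths span a space of dimension $|\mathcal L(U)|-|U|$.

We say that $U$ *can be eliminated* if the restriction of $v$ to $\mathcal L(U)$ is a positive combination of that many independent $U$-paths. To eliminate $U$ is to delete $U$ and $\mathcal L(U)$, and to insert one new link for each of these paths, with its coefficient as flow.

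**Lemma 4** (elimination). *An elimination gives a reduced network with a positive flow $v'$. Every relation $y\preceq w$ between surviving junctions persists. If $v'$ is regular, then so is $v$.*

*Proof.* Each deleted link lies on at least one chosen path, so no surviving junction loses in-degree or out-degree. The numbers of links and junctions both drop by $|U|$, so $\kappa$ is unchanged.

The linear map that sends each link of the new network to the path it represents is injective, and it sends $v'$ to $v$. It sends routes to routes that visit the same surviving junctions. The remaining claims follow. □

We shall also use the following *lifting principle*. Suppose that a linear map sends one polytope into another, and that an extreme point of the second lies in the image. Its preimage is then a non-empty face of the first polytope, and so contains an extreme point.

## 3 Bundles of links in series

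### 3.1 One junction

Consider a junction with $m$ entering and $n$ leaving links. Its *turns* are the edges of a complete bipartite graph on these $m+n$ links. A set of turns is independent if and only if it is a forest. It spans all turns if and only if it connects all $m+n$ vertices.

**Corollary 5** (the criterion of Boccara and Zannier). *In a network whose only junction is $w$, a positive flow is regular if and only if $(m+n-1)\gamma_w\le V_w$.*

*Proof.* Sufficiency is (3). Conversely, a non-degenerate point uses a spanning tree of turns. Removing leaves one at a time shows that its $m+n-1$ positive flows are integer combinations of the link flows at $w$. Each is therefore at least $\gamma_w$. □

For $m=n=2$, the test fails only when all four link flows are equal. Up to scale, the flow of Josefsson and Patriksson is thus the only irregular one on their network.

### 3.2 Three or four bundles

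A *corridor* consists of $k$ bundles of parallel links in series, of sizes $n_1,\dots,n_k\ge2$. Here $\kappa=1+\sum_i(n_i-1)$, and every route passes through every junction. The order of the bundles does not affect regularity.

**Lemma 6** (short corridors). *Every positive flow on a corridor with three or four bundles is regular.*

*Proof.* We use induction on $k$ and, for fixed $k$, on the number of links. Let $n_1\ge\dots\ge n_k$. Let $V$ be the total flow, and $\beta$ the smallest link flow in bundle 1.

*Case 1: $n_1\ge3$, and every other bundle has a link with flow greater than $\beta$.* Send $\beta$ along the route formed by these links and a link of flow $\beta$ in bundle 1. Subtract this flow, and delete the one link that becomes empty. By induction, the remainder is a positive combination of $\kappa-1$ independent routes. None of them uses the deleted link, so all $\kappa$ routes are independent.

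*Case 2: $n:=n_1\ge3$, and Case 1 does not apply.* For some $i>1$, the largest flow in bundle $i$ is at most $\beta$. It is also at least $V/n_i\ge V/n\ge\beta$. Hence bundles 1 and $i$ both have $n$ links, all with flow $\beta$. We may take $i=2$ and $\beta=1$, so that $V=n$.

Let $l$ be a link of least flow in bundle 3, so that $v_l\le n/n_3$. Consider the aggregated problem in which bundle 4, if present, is ignored, and the links of bundle 3 other than $l$ are merged. In the first two bundles, give flow $\alpha$ to each pair of links $(j,j)$, and flow $1-\alpha$ to each pair $(j,j+1)$, with indices modulo $n$. These pairs are continued as follows.

- If $v_l<n/2$, put $\alpha=v_l/n$, and continue the pairs $(j,j)$ along $l$.
- If $v_l=n/2$, put $\alpha=(n-2)/(2n-2)$, and continue the pairs $(j,j)$ and the pair $(1,2)$ along $l$.

All other pairs continue along the merged link. In both cases the link flows are correct, $0<\alpha<1/2$, and $\alpha\le1/n_3$.

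The $2n$ pairs form a cycle. Any dependence among them is a multiple of the one with coefficient $+1$ on each $(j,j)$ and $-1$ on each $(j,j+1)$. On link $l$ these coefficients sum to $n$ or $n-1$, which is non-zero. We therefore have an extreme point of the aggregated problem.

It extends to a point of $H(v)$ by proportional splitting, so it lifts to an extreme point $h$. Both $\alpha$ and $1-\alpha$ are sums of route flows of $h$. The gcd $g$ of these route flows is therefore zero, or else $1/g$ is an integer and $g\le\alpha<1/2$. In either case, $g\le1/\max\{3,n_3\}$. Moreover,

$$\kappa\le 2n+2n_3-3\le n\max\{3,n_3\}.$$

The last inequality is clear for $n_3=2$, and for $n_3\ge3$ it reads $(n-2)(n_3-2)\ge1$. Thus $\kappa g\le V$, and Proposition 3 applies.

*Case 3: every bundle has two links.* Label the links of bundle $i$ by 0 and 1, so that link 1 has flow $x_i\le V/2$. Routes are then binary words.

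Let $k=3$, with $x_1\ge x_2\ge x_3$. If $x_1<x_2+x_3$, use the routes $110,101,011,000$, with flows

$$\frac{x_1+x_2-x_3}{2},\quad \frac{x_1+x_3-x_2}{2},\quad \frac{x_2+x_3-x_1}{2},\quad V-\frac{x_1+x_2+x_3}{2}.$$

Otherwise use $110,100,001,000$, with flows $x_2,\ x_1-x_2,\ x_3,\ V-x_1-x_3$. In both cases the four routes are independent and their flows are positive.

Let $k=4$. If some $x_i<V/2$, Corollary 5 allows us to eliminate a junction next to bundle $i$, which leaves three bundles. Otherwise give flow $V/3$ to $0000$, and flow $V/6$ to each of $0111,1011,1101,1110$. These five routes are independent. □

## 4 The networks on which Condition 3 cannot fail

We say that junction $y$ is *attached* to junction $u$ if all links entering $y$ come from $u$, or all links leaving $y$ go to $u$. In either case, $y\preceq u$. The two possibilities correspond under reversal of the network, so we describe only the first.

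Merge the links from $u$ to $y$ into one link $Y$ that carries their total flow. The *turning problem* of $(u,y)$ is the network with the single interior node $u$ and the resulting links at $u$. Its extreme points are forests of turns. By Lemma 2, a terminal forest is either a spanning tree or has the same flow on all its edges.

**Lemma 7** (attached junctions). *Let all links entering $y$ come from $u$. Let $\Phi$ be a terminal forest of the turning problem of $(u,y)$, with $\nu$ edges at $Y$.*

(a) *If $\nu=1$, then $\{u\}$ can be eliminated.*

(b) *If $\nu\ge2$, then $\{u,y\}$ can be eliminated. So can $\{u,y,y'\}$, whenever $y'$ is a junction whose entering links are precisely the links leaving $y$.*

*Proof.* Let $U$ be the set in question. Let $u$ have $m$ entering links, and $n\ge0$ leaving links that do not go to $y$. The other links of $\mathcal L(U)$ form one, two or three successive stages: the links from $u$ to $y$; those leaving $y$, if $y\in U$; and those leaving $y'$, if $y'\in U$.

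A *continuation* is a choice of one link in each stage. Let $D\ge1$ be the total number of links in the stages minus the number of stages. The $U$-paths span a space of dimension $m+n+D$, so it suffices to represent the flow as a positive combination of $m+n+D$ paths that span it.

We first replace the $\nu$ edges of $\Phi$ at $Y$ by $\nu+D$ paths. In (a), we split the single edge among the links from $u$ to $y$. In (b), we regard the $\nu$ edges, with their flows, as a bundle placed in front of the stages. This gives a corridor with three or four bundles, to which Lemma 6 applies. In both cases the new paths have positive flows, and their span contains every difference of two continuations.

If $\Phi$ has $c$ components, we now have $m+n+1-c+D$ paths. Modulo differences of continuations, $U$-paths are turns of the turning problem. Hence a set of $U$-paths spans all $U$-paths if its span contains those differences and its turns form a connected spanning graph. This settles the case $c=1$.

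Let $c\ge2$. All edges of $\Phi$ then carry the same flow $g$. The $\nu+D$ new paths carry $\nu g$ in total, so one of them, $\tau$, has a flow $\alpha<g$. Let $i_1$ be its first link. In each of the $c-1$ components not containing $Y$, choose an edge $(i_t,j_t)$, $t=2,\dots,c$, where $i_t$ enters $u$. Put $i_{c+1}:=i_1$, and make two changes:

- Replace $\tau$ by the path $\tau'$ that starts with $i_2$ and has the same continuation and flow.
- For $t=2,\dots,c$, move flow $\alpha$ from $(i_t,j_t)$ to $(i_{t+1},j_t)$.

All link flows are preserved, and all path flows remain positive. There are now $m+n+D$ paths. Since

$$\tau=\tau'+\sum_{t=2}^{c}\big[(i_{t+1},j_t)-(i_t,j_t)\big],$$

their span contains all the previous paths, and thus all differences of continuations. The new turns join the $c$ components of $\Phi$. The paths therefore span all $U$-paths. □

We can now state the main result.

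**Theorem 8** (networks on which Condition 3 cannot fail). *For a reduced network, the following are equivalent.*

(a) *Every positive flow is regular.*

(b) *No junction is removable.*

*When they hold, a non-degenerate extreme point of $H(v)$ can be computed in polynomial time for every positive rational flow $v$.*

*Proof.* (a) ⟹ (b). Let $w$ be removable, with $m$ entering and $n$ leaving links. After $w$ is deleted, every other junction still lies on a route, and hence so does every remaining link. By (1), the routes avoiding $w$ have rank

$$\kappa_0=\kappa-(m+n-1).$$

Choose a flow $v^0$, positive on all remaining links, that is not in the span of fewer than $\kappa_0$ of these routes. This is possible because only finitely many proper subspaces must be avoided. If no links remain, then $\kappa_0=0$ and we take $v^0=0$.

Choose also a sum $v^1$ of $\max\{m,n\}$ routes through $w$ that together use every link at $w$. We claim that the positive flow $v^0+\varepsilon v^1$ is irregular for all small $\varepsilon>0$.

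Otherwise, a single set of $\kappa$ independent routes gives a non-degenerate point along a sequence $\varepsilon\downarrow0$. The flow on its routes through $w$ tends to zero, so its other routes have $v^0$ in their span. There are therefore at least $\kappa_0$ of the latter, and at most $m+n-1$ routes pass through $w$.

Since the whole set spans all routes, its turns at $w$ form a connected spanning graph, which must be a tree. The flows on this tree are positive integer multiples of $\varepsilon$. Their total is at least $(m+n-1)\varepsilon$, which exceeds the flow $\max\{m,n\}\varepsilon$ through $w$. This is a contradiction.

(b) ⟹ (a). We use induction on the number of junctions. With none, the routes are single links and every positive flow is regular. By Lemma 4, it suffices to eliminate at least one junction in such a way that (b) is preserved.

*Every junction $u$ has a junction attached to it.* Take $y\preceq u$ with $y\ne u$. By symmetry, suppose that $u$ precedes $y$. Every path from $p$ to $y$ then passes through $u$. Among the junctions other than $u$ with this property, take the first in a topological order. The tail of any link entering it is either $u$ or an earlier junction with the same property, and so it is $u$.

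For each $u$, choose an attached junction $f(u)$. Then $f(u)\preceq u$.

*Every cycle of $f$ has length two.* The junctions on a cycle lie on exactly the same routes, which visit them in a fixed order. A link between two of them cannot skip a third, since some route would then miss that one. So $f$ moves only between neighbours in this order, and the cycle is a pair $\{x,x'\}$. If $x$ comes first, the links leaving $x$ are precisely those entering $x'$.

Fix a component of the graph of $f$. Define the *depth* of a junction in it as the number of applications of $f$ needed to reach the cycle.

*Suppose that some depth is at least two.* Take $u$ of maximal depth, and put $y=f(u)$. No junction is mapped to $u$, and $y$ is not on the cycle. By Lemma 7, we can eliminate $\{u\}$ or $\{u,y\}$.

Let $w$ be a surviving junction. If $f(w)$ survives, then $f(w)\preceq w$ shows that $w$ is not removable. Otherwise $f(w)=y$. In that case $f(y)$ survives, differs from $w$, and satisfies $f(y)\preceq w$. Thus (b) is preserved.

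*Suppose that all depths are at most one.* Besides $x$ and $x'$, the component has at most two members. One is a junction $u$ from which all links entering $x$ come. The other is a junction $w$ to which all links leaving $x'$ go. For each of these that is present, take a terminal forest of the turning problem of $(u,x)$ or $(w,x')$, respectively.

- If neither is present, eliminate $\{x,x'\}$ by Lemma 6.
- If one of the forests has $\nu=1$, eliminate the corresponding junction $u$ or $w$ by Lemma 7(a).
- If exactly one is present, and its forest has $\nu\ge2$, eliminate it together with $x$ and $x'$ by Lemma 7(b).
- If both are present, and both forests have $\nu\ge2$, first eliminate $\{u,x\}$ by Lemma 7(b).

In the last case, $x'$ remains attached to $w$. The only change in their turning problem is that any links from $u$ to $w$ have been split into several links. The chosen forest therefore lifts to an extreme point of the new turning problem with at least two edges at $Y$. By Lemma 2(a), exchanges lead to a terminal forest that still has $\nu\ge2$. Lemma 7(b) now eliminates $\{x',w\}$.

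In all four cases, the image under $f$ of every surviving junction survives. Hence (b) is preserved, and the induction is complete.

Finally, the construction uses at most $|\mathcal J|$ eliminations, and the number of links never grows. Each elimination needs polynomially many subtractions, exchanges and extreme point computations, on problems with polynomially many routes. The links of every intermediate network represent independent paths of the original one. Their flows thus solve a 0–1 linear system of full column rank with right-hand side $v$, and have polynomial size. The construction therefore runs in polynomial time. □

In a corridor with at least three bundles, no junction is removable. The polytopes $H(v)$ of corridors are the axial transportation polytopes, so we obtain the following.

**Corollary 9** (axial transportation polytopes). *Every axial transportation polytope with $k\ge3$ indices, of ranges $n_1,\dots,n_k\ge2$, and with positive marginals of equal total, has a vertex with $1+\sum_i(n_i-1)$ positive entries.*

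## 5 Illustrative examples

**The Braess network.** One interior node has a single entering link, and the other has a single leaving link. The reduced network consists of three parallel links, so every positive flow is regular.

**A third pair of links.** Append a third pair of parallel links to the example of Josefsson and Patriksson, with unit flow on all six links. The routes $000,011,101,110$, each with flow $1/2$, form a non-degenerate extreme point. Fractions are unavoidable, since four routes must share a demand of two.

**An exit ramp.** Next, add a link from the first junction directly to $q$. The second junction becomes removable, so some flow must be irregular.

For instance, put flow 2 on the ramp and on each link of the first pair, and flow 1 on the other four links. Here $\kappa=5$. A non-degenerate point must use at least three turns at the second junction, and the equal flows there force it to use all four. Only one route is left for the ramp, and it exhausts one link of the first pair. The other four routes then share their first link, and are dependent.

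**A ramp further upstream.** Take four pairs in series, with a ramp from the first junction to $q$. The last two junctions lie on the same routes, and all these routes pass through the first junction. No junction is removable, so Condition 3 holds at every equilibrium that uses all the links.

## 6 The complexity of Condition 3

When there is a removable junction, the answer depends on the flow. Corollary 5 settles the case of one junction in polynomial time. Unless P = NP, there is no such test for two.

**Theorem 10** (complexity of Condition 3). *Deciding whether a positive integer flow is regular is strongly NP-complete, even on series–parallel networks with one OD pair. It remains NP-complete on such networks with two junctions.*

*Proof.* A set of $\kappa$ routes is a certificate that can be checked by solving a linear system. The problem is therefore in NP.

For hardness, let $s_1,\dots,s_{tk}$ be positive integers with sum $kB$, where $k\ge2$, such that every subset with sum $B$ has exactly $t$ members. We ask whether they can be divided into $k$ groups of sum $B$. For $t=3$, this includes 3-Partition, which is strongly NP-complete. For $k=2$, it includes Partition into two sets of equal cardinality, which is NP-complete, after a large constant is added to each integer (Garey and Johnson, 1979).

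Put $E:=2tk(k-1)$ and $M:=2tk^2>E$. The network consists of:

- $tk$ *entry links* from $p$ to a junction $u$, with flows $Ms_i+2(k-1)$;
- $k$ *direct links* from $u$ to $q$, each with flow $MB$;
- $k-1$ copies of the four-link network, placed in parallel from $u$ to $q$, with flow $tk$ on every link.

In each copy, links 1 and 2 enter the middle junction, and links 3 and 4 leave it. Flow is conserved, the copies carry $E$ in total, and $\kappa=tk+4(k-1)$.

*Suppose that the flow is regular.* A non-degenerate point must use at least three turns in each copy. As the four link flows are equal, it uses all four. At most $tk$ routes are therefore left for the direct links.

Regard these routes as edges of a bipartite graph on the $tk$ entry links and the $k$ direct links. This graph has at least $k$ components. A component with entry links $I$ and $n$ direct links sends the amount

$$M\Big(\sum_{i\in I}s_i-nB\Big)+2(k-1)|I|$$

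into the copies. Both this amount and its last term lie in $[0,E]$. Since $M>E$, we obtain $\sum_{i\in I}s_i=nB$. In particular, every component contains a direct link. There are thus exactly $k$ components, with $n=1$ in each, and they give the required groups.

*Suppose conversely that the groups exist.* The entry flows of each group exceed $MB$ by $2t(k-1)$. Choose one entry link in each group to supply this excess, and send all the other flow of group $j$ to direct link $j$.

In copy $j$, give flow $t(k-j)$ to each of the turns $(1,3)$ and $(2,4)$, entering from the chosen link of group $j$. Give flow $tj$ to each of the turns $(1,4)$ and $(2,3)$, entering from the chosen link of group $j+1$. This reproduces all link flows, with $\kappa$ routes of positive flow.

Consider a vanishing linear combination of these routes. The links of copy $j$ force its four coefficients, in the order just given, to be $\lambda_j,\lambda_j,-\lambda_j,-\lambda_j$. Put $\lambda_0=\lambda_k=0$. Summing over the entry links of group $j$ and subtracting direct link $j$ gives $2\lambda_j-2\lambda_{j-1}=0$. Hence all $\lambda_j$ vanish. The remaining routes have distinct entry links, so their coefficients vanish too. The flow is therefore regular.

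The network is series–parallel and has $k$ junctions, and all flows are polynomially bounded in $t$, $k$ and $B$. Both claims follow. □

By (2), the same hardness holds when the input is a traffic model with affine costs, supplied together with its exact equilibrium link flow.

## Final comments

Our results concern the applicability of one formula. They do not concern the existence of derivatives. With the costs (2), every link is used and has a positive cost derivative, so the equilibrium depends smoothly on tolls whether or not its flow is regular. On the networks of Theorem 10, the gradient is obtained from a linear system, while it is NP-complete to decide whether the starting point required by Tobin and Friesz exists. This is a further reason to prefer the methods that avoid Condition 3.

Theorem 8 is a statement about the network of *used* links, and it must be applied anew when that network changes. By reversal, it also covers models with one destination. We have not characterized networks with several origins and several destinations, where an exchange may alter the OD demands. Theorem 10 applies to that more general problem as it stands.
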